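# FINITELY MANY PIECES FOR ALL DISCOUNT FACTORS: PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES WITH ALGEBRAIC PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sawaki and Ichikawa showed that a finite discounted partially observable Markov decision process has ε-optimal stationary policies which are constant on finitely many polyhedral cells. Their policies depend on the discount factor. We remove this dependence when the transition and signal probabilities are algebraic (for example, rational), at the price of curved cells and a little randomization. One stationary policy, constant on finitely many semialgebraic cells, is then ε-optimal for the normalized cost at all initial distributions and all discount factors near one. It is also ε-optimal for the average cost. On each cell it mixes at most two actions. No ergodicity is assumed.

For arbitrary real probabilities we show that the number of polyhedral cells can be bounded independently of the discount factor. If there is only one signal, a single deterministic polyhedral policy serves all discount factors near one.

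## 1. Introduction

A partially observable Markov decision process can be controlled through the conditional distribution of its hidden state, called the belief. There are uncountably many beliefs, so one wants policies which can be specified by finitely many items. Smallwood and Sondik [11] obtained them for a finite horizon, and Sondik [12] studied the discounted infinite horizon. Sawaki and Ichikawa [10] proved that for each discount factor β there are ε-optimal piecewise linear cost functions and ε-optimal *simple* policies, which are constant on finitely many convex polyhedral cells. Their bound on the number of iterations tends to infinity as β tends to one, and the partition changes with β.

Rosenberg, Solan and Vieille [9] proved that, for a given initial belief, some history-dependent strategy is ε-optimal for all β near one. They obtained stationary strategies when there are no signals. Venel and Ziliotto [13] showed that the history-dependent strategy need not randomize. Yu and Bertsekas [14] obtained ε-optimal finite controllers when the optimal average cost is constant. Chatterjee, Saona and Ziliotto [3] obtained them in general, and remarked that the existence of ε-optimal strategies depending only on the current belief was unknown. Stronger conclusions are available under reachability or revealing conditions; see Platzman [8] and Asadi, Chatterjee and Lurie [1].

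Our concern is the finiteness asserted in [10]. For models with algebraic probabilities, we construct a slightly randomized stationary policy with finitely many semialgebraic cells which serves all initial beliefs and all β near one.

We start from the controller of [3]. The belief does not determine the node of the controller, so a stationary policy must select a node afresh at each step. Always selecting the node with the best long-run cost may restart the controller so often that this cost is never attained. Tolerating a fixed small loss at each selection may produce a large total loss. We therefore select nodes by an index containing a barrier against such losses, an idea taken from constrained optimization [4]. The main work is to show that the index decays geometrically and that the changes of node cost little on average.

## 2. Statement of the Problem

We follow the notation of [10]. There are $N$ hidden states, a finite action set $A$ and a finite signal set $S$. The $(i,j)$ entry of $Q^a_\theta$ is the probability that action $a$ in state $i$ leads to state $j$ and signal $\theta$. The cost vectors satisfy $q^a\in[0,1]^N$. Beliefs are row vectors in the closed simplex $\Pi$. Under action $a$, signal $\theta$ has probability $\pi Q^a_\theta\mathbf 1$, and the next belief is then $\pi'=\pi Q^a_\theta/\pi Q^a_\theta\mathbf 1$.

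A stationary policy $\delta$ assigns to each belief a distribution on $A$. We write $q_\delta(\pi)$ for its expected one-step cost, and put $P_\delta f(\pi)=Ef(\pi')$. The normalized discounted cost is

$$c_\beta(\pi|\delta)=(1-\beta)\,E\sum_{t\ge0}\beta^t\pi_tq^{a_t}.$$

Let $c^*_\beta(\pi)$ be the infimum of this cost over all strategies. We call $\delta$ *ε-optimal at β* if $c_\beta(\pi|\delta)\le c^*_\beta(\pi)+\varepsilon$ for every $\pi\in\Pi$.

We use two known results.

**(A)** The limit $g(\pi)=\lim_{\beta\uparrow1}c^*_\beta(\pi)$ exists and equals the optimal long-run average cost [9], [13].

**(B)** For every $\pi$ and $\varepsilon>0$, some deterministic strategy with finite memory has expected long-run average cost at most $g(\pi)+\varepsilon$ from $\pi$ [3].

Each $c_\beta^*$ is 1-Lipschitz for the $\ell^1$ norm. Hence so is $g$, and the convergence in (A) is uniform.

**Definition 1.** A deterministic stationary policy is *simple* if it is constant on each cell of a finite partition of $\Pi$ into sets defined by finitely many strict or weak linear inequalities. A stationary policy, possibly randomized, is *semialgebraic* if the same holds with polynomial inequalities.

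**Theorem 1.** Suppose that the entries of all $Q^a_\theta$ are algebraic numbers. For every $\varepsilon>0$ there are a semialgebraic policy $\delta$ and a constant $B$ such that

$$E^\delta_\pi\sum_{t<n}\pi_tq^{a_t}\le n\,(g(\pi)+\varepsilon)+B\qquad\text{for all }\pi\in\Pi,\ n\ge1. \tag{1}$$

On each cell $\delta$ uses at most two actions, one of them with probability at least $1-\varepsilon$.

**Theorem 2.** Let the probabilities be arbitrary real numbers, and let $\varepsilon>0$.

(i) There is $m$ such that, for every $\beta\in[0,1)$, some simple policy with at most $m$ cells is ε-optimal at β, and some minimum of at most $m$ linear functions is uniformly within $\varepsilon$ of $c^*_\beta$.

(ii) If $|S|=1$, then (1) holds for a simple policy.

**Corollary.** A policy satisfying (1) is $2\varepsilon$-optimal at every β in some interval $[\beta_0,1)$. Under the assumption of Theorem 1, one finite semialgebraic partition carries a finite list of policies which contains a $2\varepsilon$-optimal policy for every $\beta\in[0,1)$.

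Proof: Summation by parts in (1) gives $c_\beta(\pi|\delta)\le g(\pi)+\varepsilon+(1-\beta)B$. The first assertion follows from uniform convergence in (A). On $[0,\beta_0]$ the functions $\beta\mapsto c_\beta(\pi|\delta)$ are equicontinuous over all beliefs and strategies. So finitely many simple policies from [10] cover this interval, and we take a common refinement of the partitions. ∎

In the proofs $1/\varepsilon$ is an integer, at least 4. It suffices to obtain errors bounded by a fixed multiple of $\varepsilon$. Logarithms are to base 2.

## 3. Finite Controllers

A *controller* has a finite set $K$ of nodes. At node $k$ it takes action $a_k$, and on signal $\theta$ it moves to a node $k\theta$. Expectation under the controller started from $(\pi,k)$ is denoted by $E_{\pi,k}$.

**Lemma 1.** There are a controller and vectors $\gamma_k\in[0,1]^N$, $h_k\ge0$ such that

$$\gamma_k=\sum_\theta Q^{a_k}_\theta\gamma_{k\theta},\qquad h_k+\gamma_k=q^{a_k}+\sum_\theta Q^{a_k}_\theta h_{k\theta}, \tag{2}$$

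and $\min_k\pi\gamma_k\le g(\pi)+\varepsilon$ on $\Pi$.

Proof: Apply (B) with error $\varepsilon/3$ at the points of a finite $\varepsilon/3$-net, and take the disjoint union of the controllers. The pair (hidden state, node) is a finite Markov chain. Let $\gamma$ be its average cost vector, and let $h$ be its bias plus a large constant. These satisfy (2). The last assertion follows from the Lipschitz property. ∎

**Proof of Theorem 2.** (i) By (2), the normalized discounted cost vector $\alpha_k^\beta$ of node $k$ is $\gamma_k+O(1-\beta)$. Hence $f=\min_k\pi\alpha^\beta_k$ satisfies $c^*_\beta\le f\le c^*_\beta+3\varepsilon$ for all β above some $\beta_0<1$.

Choose $n$ with $\beta_0^n\le\varepsilon$. Add to the controller all decision trees of depth $n$, each followed by a fixed action. The bounds on $f$ now hold for every β.

At $\pi$, let $\delta$ take the action of the first node attaining $f(\pi)$. This policy is simple, with at most one cell for each node. We finish by the usual improvement argument (see [5]): since $(1-\beta)q_\delta+\beta P_\delta f\le f$, we have $c_\beta(\cdot|\delta)\le f$.

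(ii) Use the controller of Lemma 1. At $\pi$ select the first node which minimizes $(\lceil\pi\gamma_k/\varepsilon\rceil,\ \pi h_k)$ lexicographically. The selection depends on the signs of finitely many affine functions, so the policy is simple.

With one signal, (2) gives $\pi'\gamma_{k\theta}=\pi\gamma_k$. Thus the first coordinate never increases along the path, and it decreases at most $1/\varepsilon$ times. At every other step, the next selected node $k'$ satisfies $\pi'h_{k'}\le\pi'h_{k\theta}$. Summing the second equation of (2) gives (1) with $2\varepsilon$. ∎

From now on the controller of Lemma 1 is fixed. With several signals, $x_t=\pi_t\gamma_{k_t}$ is a martingale under the controller, and need not be constant. We next measure its fluctuation.

**Lemma 2.** For each $k$ there is a finite family $\mathcal F_k$ of quadratic forms with the following properties. Put $v_k(\pi)=\max_{f\in\mathcal F_k}|f(\pi)|$. There are semialgebraic functions $r_k$ and constants $C_0$ and $\rho_0<1$ such that

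$$\sqrt{v_k}\le r_k\le C_0\sqrt{v_k},\qquad E_{\pi,k}|x_1-x_0|\le C_0v_k(\pi),\qquad E_{\pi,k}\,r_{k_1}(\pi_1)\le\rho_0r_k(\pi). \tag{3}$$

The coefficients of the forms are integer polynomials in the entries of the $Q^a_\theta$ and the $\gamma_k$.

Proof: For a signal word $w$ read from node $k$, let $Q_w$ be the corresponding matrix product and $kw$ the final node. Let $p_{\pi,k}$ be the law of the signal sequence. Put $x_\infty=\lim x_t$ and $\sigma_{\pi,k}=(x_\infty-x_0)p_{\pi,k}$. On the cylinder $w$ this signed measure has the value

$$(\pi\mathbf 1)(\pi Q_w\gamma_{kw})-(\pi\gamma_k)(\pi Q_w\mathbf 1).$$

Let $\mathcal F_k$ be a nonempty finite subfamily spanning these quadratic forms.

The measure $\sigma_{\pi,k}$ depends linearly on the symmetric matrix $\pi^T\pi$. So all these measures lie in a finite-dimensional space $\mathcal M$. The total variation $\bar v_k(\pi)=E_{\pi,k}|x_\infty-x_0|$ and the function $v_k(\pi)$ are seminorms of $\pi^T\pi$ with the same kernel. They therefore agree up to constant factors. Since $E|x_t-x_0|\le\bar v_k(\pi)$, the middle inequality of (3) follows. Writing $\bar v_t=\bar v_{k_t}(\pi_t)$, we also get

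$$E\bar v_t=E|x_\infty-x_t|\le2\bar v_0. \tag{4}$$

For a probability $p$ and a signed measure $\sigma$ on signal sequences, put

$$D_t(p,\sigma)=\sum_{|w|=t}\big\|\,p(w)\,\sigma|_w-\sigma(w)\,p|_w\,\big\|^{1/2},$$

where $|_w$ denotes restriction to the cylinder and the norm is total variation. Then $D_t(p_{\pi,k},\sigma_{\pi,k})=E\sqrt{\bar v_t}$.

For fixed $(p,\sigma)$, take the Lebesgue decomposition $\sigma=\varphi p+\sigma^\perp$. Let $\varphi_t$ be the conditional expectation of $\varphi$ given the first $t$ signals. The Cauchy–Schwarz inequality gives

$$D_t(p,\sigma)\le(E_p|\varphi-\varphi_t|)^{1/2}+\sum_{|w|=t}\big(2p(w)\,|\sigma^\perp|(w)\big)^{1/2}.$$

The first term tends to zero by martingale convergence. For the second, there is a finite union of cylinders with arbitrarily small $p$-measure whose complement has arbitrarily small $|\sigma^\perp|$-measure. Cauchy–Schwarz on these two sets shows that this term also tends to zero.

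Each $D_t$ is continuous, and homogeneous of degree $1/2$ in $\sigma$. The set of laws $p_{\pi,k}$ and the unit sphere of $\mathcal M$ are compact. Hence there is $t_0$ such that every $(\pi,k)$ has a time $1\le t\le t_0$ with $E\sqrt{\bar v_t}\le\frac12\sqrt{\bar v_0}$. Apply this successively $\lfloor t/t_0\rfloor$ times, and use (4) for the remaining steps. We obtain

$$E\sqrt{\bar v_t}\le\sqrt2\;2^{-\lfloor t/t_0\rfloor}\sqrt{\bar v_0}\qquad\text{for all }t.$$

Thus for some $m$ we have $E_{\pi,k}\sqrt{v_{k_m}(\pi_m)}\le\frac12\sqrt{v_k(\pi)}$ at every $(\pi,k)$. Define

$$r_k(\pi)=\sum_{t<m}E_{\pi,k}\sqrt{v_{k_t}(\pi_t)}.$$

This function is semialgebraic and satisfies the first part of (3) for large $C_0$. Finally, $Er_{k_1}(\pi_1)\le r_k-\frac12\sqrt{v_k}\le(1-1/(2C_0))r_k$. ∎

## 4. Properties of an Index Rule

In this section and the next, the entries of the $Q^a_\theta$ are algebraic. We may suppose that the costs were made rational before Lemma 1 was applied, since changing them by at most $\varepsilon$ changes every average cost by at most $\varepsilon$. The entries of the $\gamma_k$ are then algebraic.

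Fix a *level* $z\in Z=\{\varepsilon,2\varepsilon,\dots,1+2\varepsilon\}$, and define the *slack*

$$s_k(\pi)=(z-\pi\gamma_k)/2\le1.$$

Constants in this section may depend on $z$. The next lemma is proved in the Appendix. Part (iii) is our only use of algebraicity.

**Lemma 3.** (i) For a finite family of linear forms on $\mathbb R^D$ there is $C$ such that, for every $y$, the nonzero numbers $|f(y)|$ lie in at most $D$ intervals of the form $[u,Cu]$.

(ii) Let $\mathcal G$ be any family of linear forms on $\mathbb R^D$. Let $(y^j)$ be a sequence such that $f(y^j)$ is bounded for each $f\in\mathcal G$. Then there is $C$ with $\limsup_j|f(y^j)|\le C\|f\|$ for all $f\in\mathcal G$.

(iii) There is an integer $R$ with the following property. For any $\pi$ and $n\ge1$, consider the nodes $k$ and the beliefs $\pi'$ reachable from $\pi$ in at most $n$ steps, with $r_k(\pi')>0$ and $s_k(\pi')>0$. The points $(\log r_k(\pi'),\log s_k(\pi'))$ are covered by $N^5$ axis-parallel squares of side $Rn$.

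Put $\ell_k(\pi)=\lfloor\pi h_k/\varepsilon\rfloor$. Choose an integer $H\ge1/\varepsilon$ which bounds all the $\ell_k$, and set

$$\Lambda=N^5(R+1)+1,\qquad b=\Lambda H.$$

For an integer $L\ge2$, to be chosen later, define the *index*

$$I_k=\begin{cases}\min\{1,\ r_k\,s_k^{-L}\}&\text{if }s_k>0,\\ 1&\text{otherwise,}\end{cases}\qquad I=\min_kI_k .$$

**Definition 2.** The *index rule* $\delta_z$ selects a node at $\pi$ as follows, and takes its action.

- With probability $1-1/H$ it minimizes $I_k(\pi)\,2^{\Lambda\ell_k(\pi)}$, breaking ties in favor of smaller $\ell_k(\pi)$. This is a *main step*.
- With probability $1/H$ it minimizes $I_k(\pi)$. This is a *guard step*.

Remaining ties are broken by a fixed order.

The rule is semialgebraic, and the selected node always satisfies

$$I_k(\pi)\le2^bI(\pi). \tag{5}$$

**Lemma 4.** There are $\rho,c_0\in(0,1)$, independent of $L$, such that $I_k(\pi)\le c_0/L$ implies $E_{\pi,k}I_{k_1}(\pi_1)\le\rho I_k(\pi)$.

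Proof: Choose $c\in(0,1)$ with $\rho_0/(1-c)<1$. Let $s$ and $s'$ be the slacks before and after the step. If $s'\ge(1-c/L)s$, then $(s')^{-L}\le s^{-L}/(1-c)$. By (3), the contrary event has probability at most $C_0Lv_k/(cs)$. Also $v_k\le r_k^2=I_k^2s^{2L}\le I_k^2s$. Therefore

$$E_{\pi,k}I_{k_1}(\pi_1)\le\Big(\frac{\rho_0}{1-c}+\frac{C_0LI_k}{c}\Big)I_k,$$

and a small $c_0$ gives the result. ∎

Under $\delta_z$, let $k_t$ be the node selected at time $t$, and let $v_t,r_t,s_t$ be the values at $(\pi_t,k_t)$. Let $Q_{u,t}$ be the product of the matrices $Q^a_\theta$ occurring between times $u$ and $t$. The likelihood ratio

$$Y_{u,t}=\frac{\mathbf 1^TQ_{u,t}\mathbf 1}{\pi_uQ_{u,t}\mathbf 1},\qquad t\ge u,$$

is a nonnegative supermartingale starting at $N$. Hence

$$\Pr\big(\sup_tY_{u,t}>y\big)\le N/y. \tag{6}$$

A main step may increase the index by the large factor $2^b$, and guard steps are rare. We now show that, for large $L$, the guard steps nevertheless prevail.

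**Lemma 5.** The integer $L$ can be chosen with the following property. For every $\pi$ with $I(\pi)\le L^{-2}$, there is a stopping time $1\le\tau\le L$ such that, under $\delta_z$,

$$I(\pi_t)\le L\,I(\pi)\ \text{ for }t<\tau,\qquad E\,I(\pi_\tau)^{1/L}\le(1-1/L)\,I(\pi)^{1/L}. \tag{7}$$

Proof: If $I(\pi)=0$, take $\tau=1$. Suppose that for every $L$ the assertion fails at some $\pi^L$, so that $0<I(\pi^L)\le L^{-2}$. Here the index and the rule depend on $L$, while $b$, $H$, $\rho$ and $c_0$ do not.

*Step 1: a limit law.* Let $\Pr_L$ be the law of the history $(k_0,\theta_1,k_1,\theta_2,\dots)$ from $\pi^L$. Put

$$\phi^L_t=\log\big(I_{k_t}(\pi_t)/I(\pi^L)\big).$$

There are countably many finite histories. Pass to a subsequence along which $\pi^L$ converges and $\Pr_L$ converges on cylinders to a law $\Pr_\infty$. We may also assume that, on every finite history of positive limit probability, $\phi_t^L$ has a limit $\phi_t\in[-\infty,\infty]$ and each ratio $v_t/v_u$ has a limit in $[0,\infty]$. Any fixed convention may be used when $v_u=0$.

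Write $\mu_t(\pi)=\pi Q_{0,t}\mathbf 1$. On such a history $\mu_t(\pi^L)$ has a positive limit, so $Y_{0,t}$ has a finite limit $Y_t$. By (6), $\sup_tY_t<\infty$ almost surely under $\Pr_\infty$.

*Step 2: $\sup_t\phi_t<\infty$ almost surely.* Fix an infinite history with $\sup_tY_t<\infty$ whose prefixes all have positive limit probability.

We have $\phi_0\le b$. If $\phi_t<\infty$, then $L\,I_{k_t}(\pi_t)\to0$. Lemma 4 and (5) then bound the conditional expectation of $I_{k_{t+1}}(\pi_{t+1})$ by $2^bI_{k_t}(\pi_t)$. The next signal and node of our history have a conditional probability with a positive limit. It follows that $\phi_{t+1}<\infty$, and that $\phi_t=-\infty$ implies $\phi_{t+1}=-\infty$.

We may therefore assume that all $\phi_t$ are finite. For each $t$ and all large $L$, the index at time $t$ is then $r_ts_t^{-L}\in(0,1)$.

Call $t$ and $u$ equivalent if $\lim v_t/v_u\in(0,\infty)$. The number $\mu_t^2v_t$ is the largest of the values $|f(\pi^LQ_{0,t})|$, $f\in\mathcal F_{k_t}$. Each $f(\pi Q_{0,t})$ is a linear form in $\pi^T\pi$, independent of $L$, with norm $O((\mathbf 1^TQ_{0,t}\mathbf 1)^2)$. Applying Lemma 3(i) to any $N^2+1$ times shows that two of them are equivalent. So there are at most $N^2$ classes.

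Fix a class and a member $u$, and let $t$ range over the class. Apply Lemma 3(ii) to the forms just described and to the sequence $(\pi^L)^T\pi^L/v_u$. This gives

$$\lim v_t/v_u\le CY_t^2, \tag{8}$$

with $C$ independent of $t$.

For each such $t$, both $\phi^L_t-\phi^L_u$ and $\log(r_t/r_u)$ are bounded in $L$. Hence $L\log(s_t/s_u)$ is bounded, and so is $L(s_t-s_u)/s_u$. Now $\mu_t\mu_u(s_t-s_u)$ is also a quadratic form in the initial belief, independent of $L$. For fixed $u$ its norm is $O(\mathbf 1^TQ_{0,t}\mathbf 1)$. Apply Lemma 3(ii) to these forms and to the sequence $L(\pi^L)^T\pi^L/s_u$. We obtain

$$\limsup L\,|\log(s_t/s_u)|=\limsup L\,|s_t-s_u|/s_u\le C'Y_t, \tag{9}$$

with $C'$ independent of $t$. By (3), (8) and (9), $\phi_t$ is bounded above on the class. There are finitely many classes, so Step 2 is proved.

*Step 3: a stopping time.* Put $X_t=\log(I(\pi_t)/I(\pi^L))\le\phi^L_t$. For $y\ge1$, let $\tau'$ be the first time at which $|X_t|\ge y$. For fixed $y$ and large $L$, Lemma 4 applies to every node selected before $\tau'$.

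Put $m=\lceil(2y+1)/\log(1/\rho)\rceil$. From any time before $\tau'$, the next $m$ steps are all guard steps with probability $H^{-m}$. Given this, the probability that $\tau'$ does not occur within them is at most $\rho^m2^{2y}\le1/2$. Consequently

$$E\tau'\le2mH^m\le2^{c_1y},$$

where $c_1>0$ depends only on $\rho$ and $H$.

Put $\eta=1/(6c_1+12)$. By Step 2, choose $y\ge2b+6$ with $\Pr_\infty(\sup_t\phi_t>y-1)<\eta$. Let $n=\lceil2^{c_1y}/\eta\rceil$ and $\tau=\min(\tau',n)$. For large $L$ we have $\Pr_L(\max_{t\le n}X_t\ge y)\le2\eta$. Since $\Pr_L(\tau'>n)\le\eta$, the event $F=\{X_\tau>-y\}$ has probability $p\le3\eta$. Moreover,

$$E\,2^{X_\tau}\le\sum_tE\big[2^{X_{t+1}};\,t<\tau\big]\le2^{b+y}E\tau\le2^{b+(c_1+1)y}.$$

Jensen's inequality on $F$ gives $E[X_\tau;F]\le p\,(b+(c_1+1)y)+p\log(1/p)$. Thus $X=\max(X_\tau,-y)$ satisfies

$$EX\le-y+3\eta(c_1+2)y+b+1=-y/2+b+1\le-2.$$

The variable $X$ is bounded below and $E2^X$ is bounded above, both uniformly in $L$. Taylor's formula now gives

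$$E\,2^{X/L}\le1-(2\ln2)/L+O(L^{-2}).$$

For large $L$ this is at most $1-1/L$, and also $n\le L$ and $2^y\le L$. So (7) holds at $\pi^L$, a contradiction. ∎

Fix this $L$. We turn to the cost of changing nodes.

**Lemma 6.** There are an integer $M$ and $\eta_1>0$ such that $I(\pi)\le\eta_1$ implies

$$E^{\delta_z}_\pi\sum_{t<M}\pi_tq^{a_t}\le M(z+9\varepsilon).$$

Proof: *Step 1: the slack seldom grows exponentially.* Say that time $u$ is *$n$-climbing* if, for some $u<t\le u+n$, the slacks $s_u,s_t$ are positive and

$$n/L<\log(s_t/s_u)\le Rn. \tag{10}$$

Consider the finitely many vectors $Q(z\mathbf 1-\gamma_k)/2$, where $Q$ is a product of at most $n$ matrices $Q^a_\theta$. There is $\Gamma(n)\ge1$ such that any vector $\xi$ in the span of a subfamily is a combination of that subfamily whose absolute coefficients sum to at most $\Gamma(n)\|\xi\|_1$.

Put $J=NH$ and $n_1=N^5H$. Choose $n_2,\dots,n_J$, each a multiple of the preceding one, with

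$$n_i/L\ge Rn_{i-1}+\log\big(J\,\Gamma(n_{i-1})\big).$$

Let $M=n_J$.

We claim that a time $u$ with $\sup_tY_{u,t}\le J$ is $n_i$-climbing for at most $N$ values of $i$. For each such $i$, take $t$ as in (10) and put $\xi_i=Q_{u,t}(z\mathbf 1-\gamma_{k_t})/2$. With $\mu=\pi_uQ_{u,t}\mathbf 1\le1$, we have

$$0<\pi_u\xi_i=\mu s_t\le2^{Rn_i}s_u,\qquad\|\xi_i\|_1\le J\mu .$$

If $\xi_i$ were in the span of the earlier vectors, we would get $\mu s_t\le\Gamma(n_{i-1})J\mu\,2^{Rn_{i-1}}s_u$. This contradicts (10) and the choice of $n_i$. So the $\xi_i$ are linearly independent, which proves the claim.

By (6), it follows that for every $u$

$$\frac1J\sum_{i=1}^J\Pr(u\text{ is }n_i\text{-climbing})\le\frac{2N}J=\frac2H. \tag{11}$$

*Step 2: one change of node.* Let $\tilde k_t=k_{t-1}\theta_t$ be the node to which the controller would have moved. Put

$$d_t=\ell_{k_t}(\pi_t)-\ell_{\tilde k_t}(\pi_t)\le H,\qquad\psi_t=\log I_{k_t}(\pi_t),\qquad\tilde\psi_t=\log I_{\tilde k_t}(\pi_t).$$

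Let $G$ be the event that the indices of $k_t$ and $\tilde k_t$ are at most $c_0/L$ through time $M$. Until this first fails, Lemma 4 and (5) show that the larger index grows in conditional expectation by a factor at most $2^b$ per step. Hence $\Pr(G^c)\le2^{b(M+1)}I(\pi)L/c_0$. Choose $\eta_1$ so that this is at most $1/H$.

Let $\chi_t$ indicate a guard step at time $t$. Put $e_t=(\tilde\psi_t-\psi_{t-1})^+$, with $e_t=0$ if $\psi_{t-1}=-\infty$. Lemma 4 and the concavity of $\log(1+x)$ give $E[e_t;G]\le1$.

The value $\psi_t=-\infty$ is absorbing. If $\psi_t$ is finite, Definition 2 gives

$$\Lambda d_t\le\tilde\psi_t-\psi_t+b\chi_t\le\psi_{t-1}-\psi_t+e_t+b\chi_t. \tag{12}$$

If $\psi_{t-1}=-\infty$, then $\tilde\psi_t=-\infty$, and the tie rule gives $\Lambda d_t\le b\chi_t$.

*Step 3: summation.* Work on $G$. Take $n=n_i$, and divide $\{0,\dots,M-1\}$ into blocks of length $n$. In each block the times with finite $\psi_t$ form an initial segment. Assign each of them to one of the $N^5$ squares of Lemma 3(iii) containing $(\log r_t,\log s_t)$.

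Traverse this segment as follows. If the current time $u$ is $n$-climbing, use $\Lambda d_{u+1}\le b$ and go to $u+1$. Otherwise, let $t$ be the last time of the segment assigned to the same square as $u$. Then $\log(s_t/s_u)\le Rn$, and therefore $\log(s_t/s_u)\le n/L$. It follows that

$$\psi_u-\psi_t=\log(r_u/r_t)+L\log(s_t/s_u)\le(R+1)n.$$

Sum (12) over $u+1,\dots,t$, use $\Lambda d_{t+1}\le b$, and go to $t+1$. This second case occurs at most once for each square.

Adding over the blocks gives

$$\Lambda\sum_{t=1}^Md_t\le MN^5\Big(R+1+\frac b{n_1}\Big)+b\,\#\{u<M:\ u\text{ is }n_i\text{-climbing}\}+\sum_{t=1}^M(e_t+b\chi_t).$$

Average over $i$, take expectations on $G$, and use (11). By the choices of $\Lambda$ and $n_1$,

$$E\Big[\sum_{t=1}^Md_t;\,G\Big]\le M\Big(\frac{N^5(R+1)+1}\Lambda+1+2+1\Big)=5M.$$

The complement of $G$ contributes at most $M$. So $E\sum_{t=1}^Md_t\le6M$.

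Finally, (2) and the definition of $\ell_k$ give

$$E\sum_{t<M}\pi_tq^{a_t}\le E\sum_{t<M}\pi_t\gamma_{k_t}+\varepsilon M+\varepsilon\Big(H+E\sum_{t=1}^Md_t\Big).$$

On $G$ the slacks are positive, so $E\,\pi_t\gamma_{k_t}\le z+1/H\le z+\varepsilon$. Since $H\le M$, the lemma follows. ∎

## 5. Construction of the Policy

We first put Lemmas 5 and 6 into one-step form. Write $P_z$ and $q_z$ for $P_{\delta_z}$ and $q_{\delta_z}$.

**Lemma 7.** For each $z\in Z$ there are a semialgebraic function $W_z$ with $0\le W_z\le C\,I^{1/L}$, a bounded function $V_z$, and a constant $\kappa_z<1$ such that, wherever $W_z\le2$,

$$P_zW_z\le\kappa_zW_z,\qquad q_z+P_zV_z\le V_z+z+9\varepsilon. \tag{13}$$

Proof: Put $V_z=M^{-1}\sum_{t<M}\sum_{i<t}P_z^iq_z$. Then

$$q_z+P_zV_z-V_z=M^{-1}\sum_{i<M}P_z^iq_z .$$

By Lemma 6, the second inequality of (13) holds wherever $I\le\eta_1$.

Let $\kappa_z=1-L^{-2}$, so that $\kappa_z^L\ge1-1/L$. Let $\eta_0=\min(L^{-2},\eta_1/L)$. Define $U_0=I^{1/L}$ and

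$$U_{n+1}=\begin{cases}\min\{U_0,\ \kappa_z^{-1}P_zU_n\}&\text{where }I\le\eta_1,\\ U_0&\text{elsewhere.}\end{cases}$$

These semialgebraic functions decrease with $n$. They are the values of a finite-horizon stopping problem in which stopping is compulsory when $I>\eta_1$. Where $I\le\eta_0$, the stopping time of Lemma 5 is admissible, and gives $\kappa_z^{-1}P_zU_{L-1}\le U_0$.

Suppose that $U_L(\pi)\le\eta_0^{1/L}$. Then either $U_L(\pi)<U_0(\pi)$ or $I(\pi)\le\eta_0$. In both cases $I(\pi)\le\eta_1$, and at $\pi$

$$\kappa_zU_L=P_zU_{L-1}\ge P_zU_L.$$

So $W_z=2\eta_0^{-1/L}U_L$ has the required properties. ∎

Put $\Psi=\min_{z\in Z}(z+W_z)$. Run the controller from $(\pi,k)$ for $t$ steps, and choose $z\in Z$ with $x_t+\varepsilon\le z\le x_t+2\varepsilon$. The slack of the current node at this level is at least $\varepsilon/2$. So $W_z(\pi_t)$ is at most a constant times $r_{k_t}(\pi_t)^{1/L}$, where $L$ is the exponent for that level. There are finitely many levels, so by (3) the expectation of $W_z(\pi_t)$ tends to zero uniformly in $(\pi,k)$. As $x_t$ is a martingale, there is $t_1\ge1$ with

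$$E_{\pi,k}\Psi(\pi_{t_1})\le\pi\gamma_k+3\varepsilon\qquad\text{for all }\pi,k.$$

Let $\lambda=\varepsilon/t_1$ and

$$\Phi(\pi)=\min_{k\in K,\ 0\le t\le t_1}\big\{\lambda t+E_{\pi,k}\Psi(\pi_t)\big\}. \tag{14}$$

Then $0\le\Phi\le\Psi$ and $\Phi\le1+4\varepsilon\le2$. By Lemma 1, also $\Phi\le g+5\varepsilon$.

**The policy δ.** At a belief $\pi$:

(i) If $\Phi(\pi)<\Psi(\pi)$, take the first minimizing pair $(k,t)$ in (14) and use action $a_k$.

(ii) If $\Phi(\pi)=\Psi(\pi)$, take the smallest $z$ with $\Psi(\pi)=z+W_z(\pi)$ and use the index rule $\delta_z$.

**Proof of Theorem 1.** The policy makes finitely many comparisons between semialgebraic functions. By the Tarski–Seidenberg theorem [2], it is semialgebraic. On each cell it uses at most two actions, one with probability at least $1-1/H\ge1-\varepsilon$.

Put $\Delta=\Phi-P_\delta\Phi$. In case (i) we have $t\ge1$, and $(k\theta,t-1)$ is a candidate in (14) at the next belief. Hence $\Delta\ge\lambda$. In case (ii) we have $W_z(\pi)\le2$, while $\Phi\le z+W_z$ everywhere. So (13) gives

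$$\Delta(\pi)\ge(1-\kappa_z)W_z(\pi). \tag{15}$$

In particular, $\Delta\ge0$ everywhere.

Let $\zeta(\pi)$ be the smallest point of $Z$ nearest to $\Phi(\pi)$, and put $V(\pi)=V_{\zeta(\pi)}(\pi)$. We claim that, for some constant $C_1\ge0$,

$$q_\delta+P_\delta V\le V+\Phi+9\varepsilon+C_1\Delta\qquad\text{on }\Pi. \tag{16}$$

In case (i), and in case (ii) with $W_z(\pi)\ge\varepsilon/2$, the number $\Delta(\pi)$ is bounded below by a positive constant. Since $V$ is bounded, (16) holds there for large $C_1$.

In the remaining case $\zeta(\pi)=z\le\Phi(\pi)$. By (13) and (15),

$$E|\Phi(\pi')-z|=2E(\Phi(\pi')-z)^++z-P_\delta\Phi(\pi)\le2W_z(\pi)+\Delta(\pi)\le\Big(\frac2{1-\kappa_z}+1\Big)\Delta(\pi).$$

The event $\zeta(\pi')\ne z$ requires $|\Phi(\pi')-z|\ge\varepsilon/2$. Its probability is therefore at most a constant times $\Delta(\pi)$. Thus $P_\delta V(\pi)$ exceeds $P_zV_z(\pi)$ by at most a constant times $\Delta(\pi)$, and (13) gives (16).

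Now sum (16) along the path. The terms in $V$ and $\Delta$ telescope and contribute a bounded amount $B$. Since $\Delta\ge0$, we have $E\Phi(\pi_t)\le\Phi(\pi)\le g(\pi)+5\varepsilon$. Consequently

$$E^\delta_\pi\sum_{t<n}\pi_tq^{a_t}\le n\,(g(\pi)+14\varepsilon)+B.$$

Returning from the rational costs to the original ones adds at most $2\varepsilon$ per step. Replacing $\varepsilon$ by $\varepsilon/16$ proves the theorem. ∎

**Remark 1.** The cells are explicit once the controller and the constants are given, but we give no algorithm for finding these and no bound on the number of cells. In this connection, $g$ cannot in general be approximated by any algorithm, even for rational data [7].

**Remark 2.** We have not settled whether, with several signals, the policy of Theorem 1 can always be made deterministic or polyhedral. Nor have we proved Theorem 1 for transcendental probabilities. The proof covers any model for which the conclusion of Lemma 3(iii) holds.

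## Appendix

**Proof of Lemma 3.** (i) Consider all ways of expressing a member of the family as a combination of a linearly independent subfamily. There are finitely many. Let $C\ge1$ bound the sums of the absolute coefficients.

Given $y$, list the forms in increasing order of $|f(y)|$. Mark each form which is not in the span of its predecessors. At most $D$ forms are marked. A nonzero form $f$ is a combination of the marked forms up to its own position. If $u$ is the absolute value at $y$ of the last of these, then $u\le|f(y)|\le Cu$.

(ii) Choose a basis of the span of $\mathcal G$ from among its members. The basis forms are bounded on $(y^j)$, and the coordinates of any $f\in\mathcal G$ in this basis are $O(\|f\|)$.

(iii) Let $Q$ range over products of at most $n$ matrices $Q^a_\theta$. Consider the three families

$$\pi Q\mathbf 1,\qquad\pi Q(z\mathbf 1-\gamma_k)/2,\qquad f(\pi Q)\quad(f\in\mathcal F_k).$$

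The first two are linear in $\pi$, and the third is linear in $\pi^T\pi$. All coefficients lie in one number field.

We bound the constant in (i) by the argument of Liouville's inequality (see [6]). There are fixed integers $d,d'$ such that $d^n$ times any coefficient is an algebraic integer whose conjugates all have absolute value at most $(d')^n$. The same holds, with other constants, for the minors of order at most $N^2$ of the coefficient matrices. A nonzero algebraic integer has norm of absolute value at least one. So every nonzero minor has absolute value between $2^{-O(n)}$ and $2^{O(n)}$. By Cramer's rule, (i) holds for each of the three families with $\log C=O(n)$.

For $\pi'=\pi Q/\pi Q\mathbf 1$ we have

$$v_k(\pi')=\frac{\max_{f\in\mathcal F_k}|f(\pi Q)|}{(\pi Q\mathbf 1)^2},\qquad s_k(\pi')=\frac{\pi Q(z\mathbf 1-\gamma_k)/2}{\pi Q\mathbf 1}.$$

Hence the finite values of $\log v_k(\pi')$ lie in $N^3$ intervals of length $O(n)$, and those of $\log s_k(\pi')$ lie in $N^2$ such intervals. By (3), $\log r_k-\frac12\log v_k$ is bounded. This gives the $N^5$ squares. ∎
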